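# Superlinear Convergence of On-line Learning from Reshuffled Finite Training Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The late stage of on-line learning with the Adatron rule, that is, constant-step stochastic gradient descent on the squared hinge loss, is solved by a rigorous cavity method. The training set consists of $\alpha N$ Gaussian examples in $N$ dimensions, labelled by a possibly noisy perceptron teacher and assumed separable with a margin. It is reshuffled at every epoch. Learning starts from zero weights and uses no weight decay. For every learning rate $1<v<2$, the loss after $k$ epochs is $\exp[-(a_*+o(1))(3/2)^k]$ in the limit of large $N$, with $a_*>0$. Convergence is thus superlinear, of order exactly $3/2$. At finite $N$, any polynomially small loss is first reached after $\log\log N/\log(3/2)+O(1)$ epochs with high probability. For $0<v\le1$, the ratio of successive limiting losses tends to $(1-v)^2$.

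## I. Introduction

The speed at which a network learns its training set is a basic question in the dynamics of learning. It is hard to answer when examples are recycled, because the weights become correlated with each of them.

Linear rules have been solved exactly [1,2]. Heimel and Coolen reduced general rules to a process for one effective example [3]. Luo and Wong [1] gave this process a cavity interpretation: the activation of an example is a Gaussian cavity activation plus the boosts it received at its own learning instants, propagated by a Green's function. They left nonlinear rules unsolved, and singled out the sharp peak that the Adatron rule develops in the activation distribution at late times [4]. Mean-field equations of this kind have since been proved on bounded time intervals [5,6]. At late times, batch gradient descent is found to relax exponentially and to leave a finite fraction of the examples exactly on the margin [7]. Mignacco and Urbani observed that sampling noise lowers this fraction [8].

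The same rule is the relaxation method of Agmon and of Motzkin and Schoenberg for linear inequalities [9]. It converges linearly, at a rate governed by a Hoffman constant [9,11]. It terminates when the solution set has an interior and the step is close enough to a full reflection, but may need exponentially many steps [9,10]. Over-relaxed projections are known to work very well in practice [12]. The analyses of random reshuffling that we know give polynomial or exponential rates [13].

In this paper we prove that, on separable Gaussian data, the reshuffled rule with $1<v<2$ converges with order $3/2$. The order does not depend on the learning rate, the sample ratio or the teacher. We know of no earlier superlinear rate for this algorithm.

The physical picture is simple. Let $e$ be the root mean square violation of the margin. In one epoch every violated example overshoots the margin, and all activations fluctuate by about $e$. A fraction $e$ of the examples is then violated again, each by about $e$, so the new mean square is $e^3$. Three things must be shown to turn this picture into a proof.

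(a) No finite fraction of the examples sticks to the margin.

(b) The peak at the margin is weak enough not to change the exponent.

(c) The memory of old, large boosts does not dominate the fluctuations.

Section II states the theorem. Section III develops the cavity method and proves (a). Section IV proves (b), (c) and the theorem, and Sec. V concludes. The Appendices contain the finite-$N$ estimates.

## II. Formulation

There are $p=\lfloor\alpha N\rfloor$ independent examples $(\xi^\mu,y_\mu)$. The inputs are standard Gaussian vectors in $\mathbb R^N$. The labels are $\pm1$, and $P(y=1\mid\xi)$ is a fixed function of $B\cdot\xi$, where $|B|=1$. We write "whp" for "with probability tending to one as $N\to\infty$", and assume:

**(S)** For some $\kappa_0>0$, whp a unit vector $J^*$ satisfies $y_\mu J^*\cdot\xi^\mu\ge\kappa_0$ for all $\mu$.

This holds for random labels when $\alpha<2$ [14], for a logistic teacher below its separability threshold [15], and for a noiseless teacher at every $\alpha$ (Appendix A).

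Learning starts from $J=0$. When example $\mu$ is presented,
$$J\leftarrow J+\frac vN\,y_\mu\xi^\mu\,(1-x_\mu)_+,\qquad x_\mu=y_\mu J\cdot\xi^\mu ,\qquad 0<v<2. \tag{1}$$
Any other positive margin reduces to this one by scaling. In epoch $k=0,1,\dots$, example $\mu$ is presented at an independent uniform time $\tau_{\mu k}\in(k,k+1)$. This is random reshuffling.

We call $x_\mu$ the *stability* and $f_\mu=(1-x_\mu)_+$ the *violation*. Let $x^-_{\mu k}$ be the stability just before $\tau_{\mu k}$. The *boost* is $\delta_{\mu k}=v(1-x^-_{\mu k})_+$, and $\Lambda_\mu(t)$ is the sum of the boosts up to time $t$. If $A$ has rows $y_\mu\xi^\mu/\sqrt N$ and $K=AA^T$, then $x(t)=K\Lambda(t)$. The loss is $\mathcal E_N(k)=|f(k)|^2/p$.

**Theorem.** *Assume (S). For each $k$, $\mathcal E_N(k)$ converges in probability to a number $\mathcal E(k)>0$. The empirical law of the final stabilities converges to that of $1+Y$, for a random variable $Y>0$.*

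*(i) If $1<v<2$, there is $a_*\in(0,\infty)$ such that*
$$\mathcal E(k)=\exp\big[-(a_*+o(1))(3/2)^k\big]\qquad(k\to\infty).$$
*Moreover $P(Y\le a)\le a\log^C(1/a)$ for small $a$.*

*(ii) If $1<v<2$ and $D>0$, there is $C_D$ such that whp the first $k$ with $\mathcal E_N(k)\le N^{-D}$ satisfies*
$$\Big|k-\frac{\log\log N}{\log(3/2)}\Big|\le C_D .$$

*(iii) If $0<v\le1$, then $\mathcal E(k+1)/\mathcal E(k)\to(1-v)^2$.*

Constants $c,C$ may depend on $\alpha$, $v$, $\kappa_0$ and the teacher, and may change from line to line. So may the constant in $\eta(z)=C\sqrt{z\log(3/z)}$.

## III. The Cavity Method

### A. The geometry of the training set

**Lemma 1.** *Whp the following hold for all choices of the presentation times.*

*(a) $\|(K-I)_{SS}\|\le\eta(|S|/p)$ for every set $S$ of examples.*

*(b) $|\Lambda(t')-\Lambda(t)|\le C|f(t)|$ for $t'\ge t$.*

*(c) Let $\varphi(t)\in\mathbb R^p$, $t_0\le t\le t_1$, be a step function with $\varphi(t_0)=0$, monotone coordinates and support in $S$. Then*
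$$\sum_{\mu\in S}\sup_t\,[(K-I)\varphi(t)]_\mu^2\le\eta(|S|/p)^2|\varphi(t_1)|^2 .$$

*(d) If all but $zp$ examples stay unviolated throughout $[k,k+1]$, then $|f(k+1)-(1-v)_+f(k)|\le\eta(z)|f(k)|$.*

*(e) For fixed $b>0$ and small enough $a>0$, at no time are $(1+b)N$ stabilities within $a$ of $1$.*

The proof is in Appendix A.

### B. The effective example

Let $\Omega$ carry the following independent variables: $\theta$, distributed as $yB\cdot\xi$; uniform times $\tau_k\in(k,k+1)$; a uniform $W\in[0,1]$; and a sequence of standard Gaussians. We call $\theta$, $W$ and the $\tau_k$ the *marks*. Write $\|\cdot\|$ for the norm of $L^2(\Omega)$.

Fix a linear map $T$ from $L^2(\Omega)$ into the closed span of the Gaussians, with $\|T\varphi\|^2=\alpha\|\varphi\|^2$. It plays the part of a creation operator in free probability. To $\Lambda\in L^2$ we associate
$$u=(1+T^*)\Lambda,\qquad h=\alpha E[\theta\Lambda]\,\theta+Tu,\qquad x=h+u=:\mathcal K\Lambda . \tag{2}$$
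Here $h$ is the cavity activation and $u$ is the effect of the example's own boosts.

If $\varphi$ is a function of the marks and of $T\psi_1,\dots,T\psi_r$, independence gives $T^*\varphi\in\mathrm{span}(\psi_i)$. Gaussian tails give
$$\|T^*\varphi\|\le C\|\varphi\|_{4/3},\qquad \|T^*\varphi\|\le\eta\big(P(\varphi\ne0)\big)\|\varphi\| . \tag{3}$$

We first define the dynamics in blocks. Fix a horizon $n$ and a dyadic $\Delta<1/n$. Put $t_b=b\Delta$ and $\Lambda^\Delta(t_b)=\sum_{c<b}\Phi_c$, where
$$\Phi_b=v\big(1-x^\Delta(t_b)\big)_+\mathbf 1\{\text{some }\tau_k\in(t_b,t_{b+1}]\}.$$
There is one exception. If $W\in[b\Delta^2,(b+1)\Delta^2)$ for some $b<n/\Delta$, the example is a *ghost*: $\Phi_b=1$ and all other $\Phi_c$ vanish. Ghosts only serve to ensure that $\|\sum_b a_b\Phi_b\|\ge\Delta|a|$. By induction,
$$u^\Delta(t_b)=\sum_{c<b}G_{bc}\Phi_c,\qquad G_{c+1,c}=1, \tag{4}$$
with deterministic $G_{bc}$. Let $\lfloor t\rfloor$ denote the last grid point before $t$.

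**Lemma 2.** *(a) There are variables $x_k^-$ such that, with $\delta_k=v(1-x_k^-)_+$ and $\Lambda(t)=\sum_{\tau_k\le t}\delta_k$,*
$$\|x^\Delta(\lfloor\tau_k\rfloor)-x_k^-\|+\|\Lambda^\Delta(t_b)-\Lambda(t_b)\|\le C^n\Delta^{1/3}$$
*up to time $n$. For finitely many $k$ and dyadic $t$, the empirical law of $(\tau_{\mu k},x^-_{\mu k},x_\mu(t))$ converges in probability, with second moments, to the law of $(\tau_k,x_k^-,x(t))$.*

*(b) Suppose that $|G_{bc}|\le C^n$ whenever $\Delta\le C^{-n}$, and let $n=O(\log\log N)$. Then $(x_\mu(n))_\mu$ can be coupled to $p$ independent copies of $x(n)$ so that whp their distance is at most $N^{-c}\sqrt p$.*

The proof is in Appendix B. From now on, symbols without $\mu$ refer to the effective example.

Put $e_k=\|f(k)\|$, so that $\mathcal E(k)=e_k^2$, and put $\lambda_k=\Lambda(\infty)-\Lambda(k)$. Lemmas 1(b), 1(c) and 2(a) give
$$\|\lambda_k\|+\Big\|\sup_{j\ge k}\big(|x_j^--x(k)|+|x(j)-x(k)|\big)\Big\|\le Ce_k . \tag{5}$$
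In particular, increments of $h$ after time $k$ are sub-Gaussian with scale $Ce_k$. Applying Lemma 1(c) to the examples presented in $(t,t+s]$ gives, for small $s$ and $k\le t\le k+\frac12$,
$$\big\|\Lambda(t+s)-\Lambda(t)-vf(t)\mathbf 1\{t<\tau_k\le t+s\}\big\|\le\eta(s)\sqrt s\,e_k . \tag{6}$$
Thus $\|\lambda_k\|\ge ce_k$. Since $\lambda_k\to0$, we get $e_k\to0$ and $x(\infty)=1+Y$ with $Y\ge0$. By Lemma 1(b), $1+Y$ is also the limit law of the final stabilities.

Let $\mathcal F_t$ be the smallest $\sigma$-field that contains $\theta$, $W$ and the presentations up to time $t$, and satisfies $TL^2(\mathcal F_t)\subset L^2(\mathcal F_t)$. Then $\Lambda(t)$ and $x(t)$ are $\mathcal F_t$-measurable. If $\psi\perp L^2(\mathcal F_t)$, then $T\psi$ is independent of $\mathcal F_t$ and of all marks. Hence $E_t=E[\,\cdot\mid\mathcal F_t]$ commutes with $T$ and $T^*$. When $k$ is understood, we write $\varphi^\circ=\varphi-E_k\varphi$.

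Passing to the limit in Eq. (4) gives two cavity properties.

- For $k\le t<k+1$, on the event $\{\tau_k>t\}$, $u(t)$ coincides with an $\mathcal F_k$-measurable variable.
- If $h(\tau_i)>1$ for all $i<k$, the example has had no boost and $x(k)=h(k)$.

### C. The sequence noise

**Lemma 3.** *For every $k$ and $\psi\in L^2$ there is an interval $I\subset(k,k+1)$ of length $c$ on which $\mathrm{dist}(u(s),L^2(\mathcal F_k)+\mathbb R\psi)\ge ce_k$. Moreover $e_k>0$ for all $k$.*

*Proof.* The operator $T^*$ annihilates $f(k)(\mathbf 1\{\tau_k\le k+t\}-t)$. So Eq. (6) gives, for $t\le4s$,
$$u(k+t)^\circ=vf(k)\big(\mathbf 1\{\tau_k\le k+t\}-t\big)+O\big(\eta(s)\sqrt s\,e_k\big). \tag{7}$$
Fix $s$ small. For $t\in[s,2s]$ and $t'\in[3s,4s]$, the two corresponding vectors have Gram matrix at least $ce_k^2I$. They cannot both be close to one line, so one of the two intervals works.

For the second claim, suppose $e_i>0$ for $i<k$. Let $t\ge k$ with $u(t)\ne0$. Fix $|\theta|\le1$, and fix each $\tau_i$, $i<k$, in the interval given by $\psi=u(t)$. Orthonormalize $Tu(t),Tu(\tau_0),\dots,Tu(\tau_{k-1})$ into independent standard Gaussians $g_*,g_0,\dots,g_{k-1}$. Then
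$$h(\tau_i)-h(t)=e_i\big(c_ig_i+\ell_i+O(1)\big),\qquad c_i\ge c, \tag{8}$$
where $\ell_i$ is a linear form of bounded norm in $g_*,g_0,\dots,g_{i-1}$.

Take $t=k$. Choosing the $g$'s in turn, we can force $h(k)<1$ and $h(\tau_i)>1$ for all $i<k$, with positive probability. Hence $e_k>0$. If $u(k)=0$, then $x(k)$ is a multiple of $\theta$, and again $e_k>0$. ∎

### D. The absence of a delta peak

**Lemma 4.** *$P(Y=0)=0$.*

*Proof.* Suppose $\rho=\alpha P(Y=0)>0$. Lemma 1(e) gives $\rho\le1$. Let $\chi$ be the indicator of $C_k=\{P(Y=0\mid\mathcal F_k)>\frac12\}$. By martingale convergence, $C_k$ differs from $\{Y=0\}$ by an event of vanishing probability. Put $\lambda=\lambda_k/e_k$ and $U=(1+T^*)\lambda^\circ$. Both are bounded in $L^2$. All limits below are taken as $k\to\infty$.

*Step 1: the future boosts are predictable.* On $\{Y=0\}$ we have $\mathcal K\lambda=(1-x(k))/e_k$. So $(\mathcal K\lambda)^\circ=(1+T)U$ coincides there with an $\mathcal F_k$-measurable variable. Its conditional mean is zero, so Cauchy–Schwarz gives
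$$\chi(1+T)U\to0\quad\text{in }L^1. \tag{9}$$
By Eq. (5), $P(\lambda>0,Y>0)\to0$. Hence also $(1-\chi)\lambda^\circ\to0$ in $L^1$.

On $L^2(\mathcal F_k)^\perp$ let $V=\chi T$. By independence, $V^*V=\alpha P(C_k)\to\rho$. By Eq. (3), $T^*$ maps the two $L^1$-null sequences above to $L^2$-null sequences. Therefore
$$V^*U=-\rho U+o(1),\qquad U=(1+V^*)\lambda^\circ+o(1).$$

If $\rho<1$, then $1+V^*$ is boundedly invertible, so $\lambda^\circ=U/(1-\rho)+o(1)$.

If $\rho=1$, then $V$ is asymptotically an isometry, so $(1+V^*)\varphi\to0$ implies $(1+V)\varphi\to0$ for bounded $\varphi$. Thus $\|U\|^2=\langle\lambda^\circ,(1+V)U\rangle+o(1)\to0$. It follows that $\lambda^\circ=-V\lambda^\circ+o(1)$.

In both cases, using Eq. (9) in the first, there is $\varphi\perp L^2(\mathcal F_k)$ with
$$\lambda=E_k\lambda+T\varphi+o_P(1)\quad\text{on }C_k .$$
But $\lambda\ge0$, the variable $E_k\lambda$ is tight, and $T\varphi$ is a Gaussian independent of $\mathcal F_k$. This forces $\|\varphi\|\to0$. So $\chi(\lambda-E_k\lambda)\to0$ in probability.

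*Step 2: they are not predictable.* Take $s$ as in Eq. (7). On $\{\tau_k>k+s\}$ we have $x(k+s)=\bar x+Tu(k+s)^\circ$. Here $\bar x$ is $\mathcal F_k$-measurable with $\|\bar x-x(\infty)\|\le Ce_k$, and the Gaussian term has standard deviation at least $ce_k$.

For large $M$, the event $B_k=C_k\cap\{E_k\lambda\le M,\ \bar x\le1+Me_k\}$ has probability bounded below. So does the event
$$B_k\cap\{\tau_k>k+s,\ vf(k+s)\ge3Me_k\};$$
call its lower bound $c_1$. Apply Eq. (6) on $(k+s,k+s+s']$ and use Chebyshev's inequality:
$$P(B_k,\ \lambda\ge2M)\ge c_1s'-\eta(s')^2s'.$$
For small fixed $s'$ this is positive, uniformly in $k$. That contradicts Step 1. ∎

By Lemma 4 and Eq. (5),
$$z_k:=P\big(x_j^-\le1\text{ or }x(j)\le1\text{ for some }j\ge k\big)\downarrow0 .$$

### E. The Green's function

From here until Sec. IV E we take $1<v<2$. The next lemma is the cavity relation of Ref. [1], with bounds for long times.

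**Lemma 5.** *There are $k_0$ and a deterministic $G$, with $G(s,s)=1$, such that*
$$u(t)=\sum_{\tau_j\le t}G(t,\tau_j)\delta_j,\qquad x_k^-=h(\tau_k)+u_k(\tau_k),\qquad u_k(t):=\sum_{j<k}G(t,\tau_j)\delta_j .$$
*The variation of $G(\cdot,s)$ during epoch $k$ is at most $C^{k+1}z_k$. If $s,k\ge k_0$, its total variation after time $k$ is at most $Cz_k$. The hypothesis of Lemma 2(b) holds.*

*Proof.* Regard $\Phi_b$ as a piecewise linear function of the $h(t_i)$. Gaussian integration by parts gives $T^*\Phi_b=\alpha\sum_iE[\partial\Phi_b/\partial h(t_i)]\,u(t_i)$. Hence, for $b>c$,
$$G_{b+1,c}-G_{bc}=\alpha E[D_c\Phi_b],\qquad D_c=\sum_{i>c}G_{ic}\frac{\partial}{\partial h(t_i)} . \tag{10}$$
Let $p_i=D_cx(t_i)$, so that $p_{c+1}=1$. Then $p_{i+1}=p_i+D_c\Phi_i+r_i$, where
$$r_i=(G_{i+1,c}-G_{ic})+\sum_{c<l<i}(G_{i+1,l}-G_{il})D_c\Phi_l .$$
We have $D_c\Phi_i=-vp_i$ if the example is boosted in block $i$, and $D_c\Phi_i=0$ otherwise. In both cases $|p_i+D_c\Phi_i|=|p_i|-|D_c\Phi_i|/L$, with $L=v/(2-v)$. Summing gives
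$$S:=\sum_{i\le b}|D_c\Phi_i|\le L\Big(1+\sum_{i<b}|r_i|\Big). \tag{11}$$

*Late columns.* Suppose that all columns $c$ with $t_c\ge k_0$ have total variation at most $1/(2L)$ up to row $b$. Then Eq. (11) gives $S\le2L+1$ for these columns. By Eq. (10), their variation up to row $b+1$ is at most $\alpha(2L+1)$ times the probability of a boost after $k_0$. For any $a>0$, Lemma 2(a) bounds this probability by
$$P\big(\inf_{j\ge k_0}x_j^-\le1+a\big)+C^n\Delta^{2/3}/a^2 .$$
By Lemma 4 this is as small as we wish, for suitable $a$ and $k_0$ and all $\Delta\le C^{-n}$. The induction on $b$ therefore closes. The same estimate bounds the variation after time $k$ by $C$ times the probability of a boost after $k$.

*All columns.* Let $V$ be the largest variation of any column so far. In an epoch before $k_0$, we have $|D_c\Phi_b|\le v(1+V)(1+S')$, where $S'$ bounds $S$ at the start of that epoch. After $k_0$, Eq. (11) and the bound for late columns give $S\le C(1+V)$.

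Since $D_c\Phi_b$ vanishes unless the example is presented in block $b$, each block increases $V$ by at most $C\Delta(1+V)$. Gronwall's inequality gives $V,S\le C^{k+1}$ through epoch $k$. By Eq. (10), the variation in epoch $k$ is at most $C^{k+1}$ times the probability of a boost in it.

*The limit.* The quotients $(G_{b+1,c}-G_{bc})/\Delta$ are bounded on bounded time intervals. Take a weak-$*$ limit along a subsequence and integrate it to obtain $G$. The limit superior of the probability of a boost in $(k,n]$ is at most $z_k$, which gives the bounds.

The formula for $u(t)$ is the weak limit of Eq. (4). On $\{\tau_k>t\}$ it shows that the contribution of the first $k$ epochs converges strongly to $u_k(t)$. Since $\tau_k$ is independent of $h$ and $u_k$, the formula for $x_k^-$ follows. ∎

Enlarge $k_0$ so that $|G(t,s)-1|\le\frac12$ for $t\ge s\ge k_0$, and let $k\ge k_0$. For $t\in[k,k+1]$, the *memory term* is
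$$m_k(t)=u_k(t)-u(k)=T^*\big(\Lambda(t)-\Lambda(k)\big)-\big(G(t,\tau_k)-1\big)\delta_k\mathbf 1\{\tau_k\le t\}.$$
By Eq. (3),
$$\|m_k(t)\|\le\eta(z_k)e_k . \tag{12}$$
The fluctuation of the stability in epoch $k$ is measured by
$$b_k=|x_k^--x(k)|+|x(k+1)-x(k)-\delta_k| .$$
It is bounded by a sub-Gaussian variable of scale $Ce_k$ plus a variable of norm $\eta(z_k)e_k$.

Since $x_k^-+\delta_k\ge1$, we have $f(k+1)\le b_k$. This variable vanishes outside an event of probability $z_k$, so
$$e_{k+1}\le\eta(z_k)e_k . \tag{13}$$
Enlarging $k_0$ again, we may assume $e_{k+1}\le e_k/2$. Then
$$P\Big(\sum_{j\ge k}b_j>Me_k\Big)\le C\exp(-cM^2)+\frac{\eta(z_k)^2}{M^2}. \tag{14}$$

A boost overshoots the margin, and later boosts only raise the stability. Hence, for $j<m$,
$$(v-1)|x(j)-1|\le x(m)-1+2\sum_{j\le i<m}b_i,\qquad z_{m+1}\le P\Big(|x(m)-1|\le C\sum_{i\ge m}b_i\Big). \tag{15}$$

### F. The randomness of a boost

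**Lemma 6.** *Let $k\ge k_0$, after a further enlargement of $k_0$. For $\psi\in L^2$ put $\sigma(s)=\mathrm{dist}(u(s),L^2(\mathcal F_k)+\mathbb R\psi)$. Then*
$$\int_k^{k+1}\min\Big(1,\frac a{\sigma(s)}\Big)ds\le C\frac a{e_k}\log\Big(2+\frac{e_k}a\Big).$$
*Also, $d_k:=\inf_{m>k}\mathrm{dist}(u(m),L^2(\mathcal F_k))>0$.*

*Proof.* Translate time so that the epoch is $(0,1)$. Given $\tau_k=s$, the boost is $v(1-x(k)-[h(s)-h(k)]-m_k(s))_+$. Restricting to $\{f(k)>0\}$ and using Eq. (12), we see that its norm is at least $e_k/2$.

Let $s<s'$. Given $\mathcal F_s$ and $\tau_k>s$, the term $G(s',\tau_k)\delta_k\mathbf 1\{\tau_k\le s'\}$ of $u(s')$ vanishes with probability at least $(1-s')/(1-s)$. Its conditional variance is at least this fraction of its conditional second moment. Therefore
$$\mathrm{dist}\big(u(s'),L^2(\mathcal F_s)\big)^2\ge c\,\frac{(s'-s)(1-s')}{1-s}\,e_k^2 .$$
So $u(s)^\circ$ and $u(s')^\circ$ have Gram determinant at least $cs(s'-s)(1-s')e_k^4$.

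If $\sigma(s),\sigma(s')\le r$, this determinant is at most $Cr^2e_k^2$. Apply this to the two tercile points of the part of $\{\sigma\le r\}$ in either half of the epoch. We find that $\{\sigma\le r\}$ has measure at most $Cr/e_k$. Integration gives the first claim.

For the second claim, Lemma 5 gives $u(m)^\circ\ge\frac12\delta_k-\frac32E_k\lambda_k$. By Lemma 3, $\delta_k$ is unbounded given $\mathcal F_k$. So the positive part of the right side has positive norm. ∎

## IV. Results and Discussions

### A. Doubly exponential decay

Write $Q_m(a)=P(|x(m)-1|\le a)$. Suppose the last boost before time $m$ occurs in epoch $j\ge k_0$. Then
$$x(m)=h(m)+u_j(m)+vG(m,\tau_j)\big(1-h(\tau_j)-u_j(\tau_j)\big).$$
Condition on $\mathcal F_j$, $\tau_j$ and $h(m)$, and apply Lemma 6 with $\psi=u(m)$. For every $B\in\mathcal F_j$ we obtain
$$P\big(B,\ \text{last boost in epoch }j,\ |x(m)-1|\le a\big)\le C(a/e_j)^{2/3}P(B). \tag{16}$$
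If there is no boost between $k_0$ and $m$, then $x(m)=h(m)+u_{k_0}(m)$. Since $d_{k_0}>0$, this case contributes at most $Ca$ to $Q_m(a)$.

Take $n$ large, and put $\zeta=z_n$, $M=\zeta^{-1/20}$ and $q_m=Q_m(M^2e_m)$. For $j\ge n$, Eq. (13) gives $e_{j+1}\le\zeta^{0.4}e_j$, and the probability in Eq. (14) is at most $\zeta^{1.05}$.

A boost in epoch $j$ requires either $b_j>Me_j$ or the event $B=\{x(j)\le1+M^2e_j\}$, whose probability is at most $\zeta+q_j$. Use Eq. (16) with this $B$ for $j\ge n$, and with $B=\Omega$ for $j<n$. For $m>n$ this gives
$$q_m\le C\zeta^{0.2(m-n)}+\sum_{j=n}^{m-1}\Big[C\zeta^{0.2(m-j)}(\zeta+q_j)+\zeta^{1.05}\Big].$$
Starting from $q_n\le1$, six steps give $q_{n+6}\le C\zeta^{1.05}$. Equations (14) and (15) then yield $z_{n+7}\le z_n^{1.04}$. Hence, for some $\beta\in(1,\frac32)$,
$$z_k+e_{k+1}/e_k\le C\exp(-c\beta^k). \tag{17}$$
In particular, $G$ is bounded.

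Fix $\omega\in(1,\beta)$. In statements about epoch $k$, we write $X\lesssim X'$ for $X\le\exp(C\omega^k)X'$.

### B. The density at the margin

**Lemma 7.** *For all large $m$, all $j$ and all $a<\frac12$,*
$$P\big(|x(m)-1|\le a\ \big|\ \tau_j\big)\le C^ma\log(1/a).$$

*Proof.* Fix the marks and a set $\mathcal P\subset\{0,\dots,m-1\}$. On the event that the boosts before $m$ occur exactly in the epochs of $\mathcal P$, we have $x(m)=\mathrm{const}+T\psi$, where
$$\psi=u(m)+\sum_{i\in\mathcal P}c_iu(\tau_i),\qquad c_i=-v\Big[G(m,\tau_i)+\sum_{l\in\mathcal P,\,l>i}c_lG(\tau_l,\tau_i)\Big].$$
This event contributes at most $C\min(1,a/\|\psi\|)$. There are $2^m$ sets $\mathcal P$, so it suffices to bound the mean of this quantity for each.

Put $\pi_i=1+\sum_{l\in\mathcal P,\,l>i}c_l$. For $i\ge k_0$, Lemma 5 gives
$$c_i=-vG(m,\tau_i)\pi_i+O\Big(\sum_{l>i}|c_l|z_l\Big).$$
Now use backward induction and Eq. (17). For $i\in\mathcal P$ beyond a large fixed $k_1$, the ratio $c_i/\pi_i$ is close to $-v$, and $(v-1)/2\le|\pi_{i-1}/\pi_i|\le1$. Hence $|c_i|,|\pi_i|\ge C^{-m}$, and $|c_l|\le C^l|\pi_i|$ for $l>i\ge k_1$.

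By Eq. (17) we can choose $k_2>k_1$ and then $k_3>k_2$ so that $\sum_{l\ge k_{r+1}}C^le_l$ is much smaller than $d_{k_r}$ for $r=1,2$. Let $m>k_3$.

Suppose $\mathcal P$ misses one of the intervals $[k_r,k_{r+1})$. Modulo $L^2(\mathcal F_{k_r})$,
$$\psi=\pi_{k_r}u(m)+\sum_{l\in\mathcal P,\,l\ge k_{r+1}}c_l\big(u(\tau_l)-u(m)\big).$$
Therefore $\|\psi\|\ge|\pi_{k_r}|d_{k_r}/2\ge C^{-m}$.

Otherwise $\mathcal P$ contains some $i\in[k_1,k_3)$ with $i\ne j$. The vector $\psi'=u(m)+\sum_{l>i}c_lu(\tau_l)$ does not depend on $\tau_i$, and
$$\|\psi\|\ge|c_i|\,\mathrm{dist}\big(u(\tau_i),L^2(\mathcal F_i)+\mathbb R\psi'\big).$$
Integrate over $\tau_i$ using Lemma 6. ∎

We have $P(Y\le a)\le Q_m(2a)+Ce_m^2/a^2$. Taking $m=C\log\log(1/a)$ proves the last claim of part (i).

### C. The lower bound

We sharpen the construction in Eq. (8). For large $i$, $s\in(i,i+1)$ and $t\ge i+1$, Eqs. (3) and (12)–(14) give
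$$u(t)-u(s)=vf(i)\mathbf 1\{\tau_i>s\}+o(e_i).$$
Fix a small $\varepsilon$ and consider the ranges $i+1-s\in[\varepsilon^{2l},2\varepsilon^{2l}]$ for $1\le l\le\varepsilon^{-2}$. After normalization, these vectors have projection $O(\varepsilon)$ on $L^2(\mathcal F_i)$. Vectors from ranges $l\ne l'$ have inner product $O(\varepsilon^{|l-l'|})$. By Bessel's inequality, in at least one range they also have projection $O(\varepsilon)$ on $u(t)^\circ$.

Take $\tau_i$ in that range. Then the form $\ell_i$ in Eq. (8) has norm $O(\varepsilon c_i)$.

For large $t$, $\|u(t)\|\ge c$, because $x(t)$ cannot be close to a multiple of $\theta$. Choose $g_*$ so that $1-h(t)\in[e_{k-1},2e_{k-1}]$, which has probability at least $ce_{k-1}$. To get $h(\tau_i)>1$ for large $i$, it suffices to put $g_i$ in a unit interval starting at $C_\varepsilon+C\varepsilon|(g_*,g_0,\dots,g_{i-1})|$. For small $\varepsilon$ this keeps $\sum_{i<k}g_i^2\le C\omega^k$. So, for large $k$ and every $t\ge k$,
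$$P\big(h(\tau_i)>1\text{ for all }i<k,\ \ e_{k-1}\le1-h(t)\le2e_{k-1}\big)\gtrsim e_{k-1}. \tag{18}$$
Taking $t=k$ gives
$$e_k^2\gtrsim e_{k-1}^3,\qquad z_k\gtrsim e_{k-1},\qquad \log(1/e_k)\le C(3/2)^k . \tag{19}$$

The same construction controls the memory. Put $e_{-1}=1$.

**Lemma 8.** *For all $j$ and almost all $s\in(j,j+1)$,*
$$E\big[\delta_j^2;\ \text{no boost in any other epoch}\ \big|\ \tau_j=s\big]\ge\exp(-C\omega^j)\,e_{j-1}^3 .$$

*Proof.* For large $j$, use Eq. (18) with $k=j$ and $t=s$. The boost then lies in $[ve_{j-1},2ve_{j-1}]$. Since $G$ is close to $1$, a further boost requires $\sup_{l>j}|h(\tau_l)-h(s)|\ge ce_{j-1}$. This has probability at most $C\exp(-ce_{j-1}^2/e_j^2)$. By Eqs. (17) and (19), that is negligible compared with the bound in Eq. (18).

For bounded $j$, take $|\theta|$ small and impose the following conditions in turn, with $C'$ large.

1. $-C\le h(s)\le\frac12$.
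2. $h(\tau_i)>1$ for $i<j$, using Lemma 3 with $\psi=u(s)$.
3. $h(\infty)\ge C'+1$, using that $u(\infty)$ is at positive distance from $L^2(\mathcal F_{j+1})$.
4. $h(\tau_i)\ge C'$ for $j<i<n$, using Lemma 3 with $\psi=u(\infty)$.

As in Eq. (8), these conditions hold together with probability at least $\exp(-C^n)$, uniformly in $s$. The event $\sup_{i\ge n}|h(\tau_i)-h(\infty)|>1$ has probability at most $C\exp(-c/e_n^2)$, which is much smaller for large fixed $n$. Outside it, $\delta_j\ge v/2$. Since $G$ is bounded, there is no other boost. ∎

### D. The upper bound

By Eq. (19), $\eta(z_k)\lesssim\sqrt{z_k}$. Lemma 7 and Eqs. (14) and (15) give $z_{k+1}\lesssim a+z_ke_k^2/a^2$ for $a\ge\exp(\omega^k)e_k$. Hence
$$z_{k+1}\lesssim e_k+(z_ke_k^2)^{1/3}.$$
Consider the statement
$$z_k\lesssim e_{k-1}^\gamma\quad\text{for all }k. \tag{20}$$
By Eq. (19), $e_{k-1}\lesssim e_k^{2/3}$. So Eq. (20) for $\gamma\le1$ implies it for $\frac23+\frac29\gamma$. Four iterations from $\gamma=0$ establish it for $\gamma=0.85$. Equation (13) then gives $e_{k+1}\lesssim e_k^{1.28}$.

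To go further we need more than the $L^2$ bound on the memory. Write
$$m_k(t)=\sum_{j<k}\Gamma(t,\tau_j)\delta_j,\qquad \Gamma(t,s)=G(t,s)-G(k,s).$$
Restricting Eq. (12) to examples with a single boost, and using Lemmas 5 and 8, we get
$$\int_j^{j+1}\Gamma(t,s)^2ds\lesssim z_ke_k^2\,e_{j-1}^{-3},\qquad |\Gamma|\lesssim z_k . \tag{21}$$

Assume Eq. (20) with $0.85\le\gamma\le1$. Since $G$ is bounded, $\Lambda(k+1)$ is sub-Gaussian with scale $C^k$. So, outside an event of probability at most $e_k^{100}$, we have $b_i\lesssim e_i+z_i$ for all $i\le k$. We discard that event; it contributes $O(e_k^3)$ to $e_{k+1}^2$.

Let $H=\{|x(k)-1|\le C(b_k+e_k)\}$. By Eq. (15), $H$ contains $\{f(k+1)>0\}$. Also,
$$z_{k+1}\le P(H)+P\Big(\sum_{i>k}b_i>e_k\Big).$$
By Eqs. (14), (17) and (19), the last term is at most $z_{k+1}/2$ for large $k$.

On $H$, Eq. (15) shows that the earlier boosts were small: $\delta_j\lesssim e_j+z_j\lesssim e_{j-1}^\gamma$ for $j\le k$. Since $z_k^2\lesssim e_k$, it follows that on $H$,
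$$b_k\lesssim e_k+\max_{j<k}X_j,\qquad X_j=\big(|\Gamma(\tau_k,\tau_j)|+|\Gamma(k+1,\tau_j)|\big)e_{j-1}^\gamma .$$
The variable $X_j$ depends only on $\tau_j$ and $\tau_k$, and $\tau_k$ is independent of $(x(k),\tau_j)$. We can therefore apply Lemma 7 conditionally. Using $f(k+1)\le b_k$, we obtain
$$z_{k+1}\lesssim e_k+\sum_{j<k}EX_j,\qquad e_{k+1}^2\lesssim e_k^3+\sum_{j<k}EX_j^3 . \tag{22}$$

First take $\gamma=0.85$. By Eq. (21),
$$EX_j\lesssim\sqrt{z_k}\,e_k\,e_{j-1}^{\gamma-3/2}\lesssim e_k\,e_{k-1}^{0.425}\,e_{k-2}^{-0.65}\lesssim e_k\,e_{k-1}^{-0.09}.$$
So Eq. (20) holds with $\gamma=0.9$. With this value, Eqs. (21) and (19) give
$$EX_j^3\lesssim z_k^2e_k^2\,e_{j-1}^{3\gamma-3}\lesssim e_k^2\,e_{k-1}^{1.8-0.3}\lesssim e_k^3 .$$
Thus $e_{k+1}^2\lesssim e_k^3$. Together with Eq. (19),
$$\log(1/e_{k+1})=\tfrac32\log(1/e_k)+O(\omega^k).$$
Hence $\log(1/e_k)=\frac12a_*(3/2)^k+O(\omega^k)$ for some $a_*\ge0$. Since $\omega<\beta$, Eq. (17) forces $a_*>0$. This proves part (i).

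### E. Finite networks and small learning rates

*Proof of (ii).* Let $n=\lceil\log\log N/\log(3/2)\rceil+C_1$, with $C_1$ so large that $e_n\le1/N$. By Lemmas 2(b), 5 and 7, whp $|f(n)|\le N^{-c}\sqrt p$, and at most $N^{-c/4}p$ stabilities are below $1+N^{-c/2}$.

By Lemma 1(b) and (c), at most $N^{-c'}p$ examples are ever violated after time $n$. By Lemma 1(d), each further epoch multiplies the loss by at most $N^{-c''}$. A bounded number of further epochs therefore reaches $N^{-D}$.

Conversely, fix a small $c_1>0$ and let $k$ be the integer part of $\log\log N/\log(3/2)-C_2$. For large $C_2$, part (i) and Eq. (18) give $P(f(k)\ge N^{-c_1})\ge N^{-2c_1}$. By Lemma 2(b), whp $\mathcal E_N(k)\ge N^{-5c_1}$. By Lemma 1(b), every earlier loss is at least $c\,\mathcal E_N(k)$. Choose $5c_1<D$. ∎

*Proof of (iii).* By Lemmas 1(b), 1(c) and 2(a), whp the fraction of examples violated after time $k$ is at most
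$$P(x(k)\le1+a)+Ce_k^2/a^2+o(1).$$
By Lemma 4 this is arbitrarily small, for small $a$ and large $k$. Lemma 1(d) then gives $\|f(k+1)-(1-v)f(k)\|=o(e_k)$. ∎

### F. Comparison with other modes of learning

With $D=2$, part (ii) shows that every example is classified correctly after $O(N^2\log\log N)$ arithmetic operations.

Reshuffling is essential. If examples are drawn with replacement, as in Ref. [1], a fraction about $\exp(-k)$ is unseen after $k$ epochs. Unseen examples are independent of the weights, so the limiting loss is at least $c\exp(-k)$.

Overshooting is essential as well. For $v<1$ the convergence is only linear, by part (iii). In batch gradient flow, $\frac{d}{dt}|f|^2=-2f^TKf\ge-C|f|^2$, so it too is at best linear.

## V. Conclusion

We have determined the late-time convergence of on-line Adatron learning on reshuffled, separable Gaussian examples. Sequence noise prevents a delta peak from forming at the margin. For $1<v<2$, the remaining peak is at most logarithmic, and the loss converges with order $3/2$.

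The constants are not uniform in $\alpha$, and we have not estimated the length of the transient near capacity. We have not proved exact termination, or found the precise law at $v=1$. A fixed cyclic order and multilayer networks also remain open.

## Appendix A: Proof of Lemma 1

(a) The singular values of an $r\times N$ standard Gaussian matrix, $r\le N$, lie within $\sqrt r+t$ of $\sqrt N$, except with probability $2\exp(-t^2/2)$. The upper bound holds for every $r$ [17]. Take $t^2=4r\log(3p/r)$ and a union bound over $S$. The labels only conjugate $K$ by a diagonal sign matrix.

(b) Let $\lambda\ge0$. By (S), $|\lambda|_1\le C\sqrt N|A^T\lambda|$. Split $\lambda=\lambda'+\lambda''$, where $\lambda'$ keeps the $zp$ largest entries and $z$ is a small constant. Then $|\lambda''|\le|\lambda|_1/\sqrt{zp}$. By (a), $|\lambda'|\le2|A^T\lambda|+C|\lambda''|$. Hence
$$|\lambda|\le C|A^T\lambda| .$$

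Put $w=A^T\Lambda(t)$. Its projection on $\{Aw\ge1\}$ has the form $w+A^T\lambda$, with $\lambda\ge0$ and $|A^T\lambda|^2=\lambda\cdot(1-Aw)\le|\lambda||f(t)|$. So the distance to this set is at most $C|f(t)|$, which is an error bound of Hoffman's type [11].

Since $vK_{\mu\mu}<2$, no update increases the distance to a feasible point. Thus $|A^T(\Lambda(t')-\Lambda(t))|\le C|f(t)|$. Apply the displayed inequality to $\Lambda(t')-\Lambda(t)\ge0$.

(c) We use the dyadic argument of Rademacher and Menshov. By convexity, we may assume that each $\varphi_\nu$ has a single jump, at time $s'_\nu$. Let $s_\mu$ attain the supremum in row $\mu$. We must bound the matrix $(K-I)_{\mu\nu}\mathbf 1\{s'_\nu\le s_\mu\}$.

Sort the $2|S|$ times, putting column times first in ties, and bisect the list repeatedly. Level $l$ contributes rectangular submatrices of $K-I$ with disjoint rows and disjoint columns. Each involves at most $C2^{-l}|S|$ indices. Sum the bounds from (a) over $l$.

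(d) Let $b(t)=(K-I)(\Lambda(t)-\Lambda(k))$ and $g=1-x(k)$. Then
$$f_\mu(k+1)=\big(g_\mu-v(g_\mu-b_\mu(\tau_{\mu k}-))_+-b_\mu(k+1)\big)_+ .$$
This differs from $(1-v)_+f_\mu(k)$ by at most $3\sup_t|b_\mu(t)|$. Both vanish for examples that are never violated in the epoch. Apply (c) and (b).

(e) By (b), $|w|\le C\sqrt N$ at all times. Take an $a\sqrt N$-net of this ball, with $(C/a)^N$ points. If the claim fails, some net point $w'$ has $(1+b/2)N$ of the numbers $|\xi^\mu\cdot w'|/\sqrt N$ within $C_ba$ of $1$. This has probability at most $(C/a)^N2^p(C_b'a)^{(1+b/2)N}$, which vanishes for small $a$. ∎

*Assumption (S) for a noiseless teacher.* By duality it suffices to show that $|A^T\lambda|\ge c|\lambda|_1/\sqrt N$ for $\lambda\ge0$. The component along $B$ gives this, unless nearly all the mass of $\lambda$ lies on the small set $\{|B\cdot\xi^\mu|<\varepsilon\}$. In that case, add the $\varepsilon p$ largest remaining entries to the set. Apply (a) there, and bound the rest as in (b).

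## Appendix B: Proof of Lemma 2

*Step 1: sampling.* This is the Gaussian conditioning method [16]. Write $A=(\boldsymbol\theta/\sqrt N,A_0)$, where $\theta_\mu=y_\mu B\cdot\xi^\mu$. The entries of $A_0$ are independent $\mathcal N(0,1/N)$ variables, independent of the marks.

Let $E_1,\dots,E_M$ be the Gram–Schmidt basis of the $\Phi$'s. We allow the $\Phi$'s of two discretizations, listed one after the other. Put $g_i=TE_i/\sqrt\alpha$. Each $E_b$ is a function of the marks and of $g_1,\dots,g_{b-1}$, and
$$(1+T)(1+T^*)E_b=\sum_{i\le b}c_{ib}\big(E_i+\sqrt\alpha\,g_i\big),\qquad c_{bb}=1,\quad c_{ib}=\sqrt\alpha\,E[g_iE_b]\ \ (i<b). \tag{B1}$$

We construct vectors $\mathbf g_b\in\mathbb R^p$ recursively.

1. Evaluate $E_b$ on each example, and orthonormalize against the earlier vectors to get $\hat e_b$. Let $P_b$ project on $\hat e_1,\dots,\hat e_b$.
2. Let $\chi_b\hat w_b$, with $|\hat w_b|=1$, be the part of $A_0^T\hat e_b$ orthogonal to the earlier $\hat w_i$.
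3. Put $\mathbf g_b=\sqrt N(1-P_b)A_0\hat w_b+P_b\mathbf g'_b$, where $\mathbf g'_b$ is a fresh standard Gaussian vector.

At each stage the unexplored block of $A_0$ is still Gaussian. So the $\mathbf g_b$ are independent standard Gaussian vectors, and $N\chi_b^2$ is chi-square with $N-b$ degrees of freedom. The rows are therefore exact independent copies of the block model. Moreover,
$$A_0^T\hat e_b=\chi_b\hat w_b+\sum_{i<b}\frac{\mathbf g_i\cdot\hat e_b}{\sqrt N}\,\hat w_i,\qquad A_0\hat w_b=\chi_b\hat e_b+\frac{(1-P_b)\mathbf g_b}{\sqrt N}.$$

Compare these identities with Eq. (B1). Suppose the empirical second moments of $(\theta,E_i,g_i)$ are within $\varepsilon$ of their means, where $\varepsilon$ is smaller than a fixed inverse power of $M$. Then whp $K$ applied to the sampled $\Lambda^\Delta(t_b)$ equals the sampled $x^\Delta(t_b)$, up to a residual of norm
$$M^C(\varepsilon+N^{-1/3})\big(1+\|\Lambda^\Delta(t_b)\|\big)\sqrt p . \tag{B2}$$

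*Step 2: stability.* For $\tau=\tau_{\mu k}$, up to this residual,
$$x^-_{\mu k}-x^\Delta_\mu(\lfloor\tau\rfloor)=\big[K(\Lambda(\tau-)-\Lambda(\lfloor\tau\rfloor))\big]_\mu+\big[K(\Lambda-\Lambda^\Delta)(\lfloor\tau\rfloor)\big]_\mu .$$
Whp each block contains at most $2\Delta p$ presentations. By Lemma 1(b) and (c), the first term has total norm at most $\eta(\Delta)\sqrt p$.

Ghosts are chosen independently of the true dynamics. With probability at least $1-\Delta^{1/3}-o(1)$, their true and artificial boosts have norm at most $Cn\Delta^{1/3}\sqrt p$.

Split time into intervals of a small fixed dyadic length $s_0$. On one interval, Lemma 1(c) bounds the second term by the sum of three quantities:

- $C|\Lambda-\Lambda^\Delta|$ at the start of the interval;
- the ghost contribution;
- $\eta(s_0)$ times the norm of the difference of the boosts in the interval.

The boost is $v$-Lipschitz in the stability, so the last quantity can be absorbed when $s_0$ is small. Iterate over the $n/s_0$ intervals. The errors in $x^-$ and in $\Lambda$ are then at most $C^n$ times the sum of $\Delta^{1/3}\sqrt p$ and the residuals.

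*Step 3: conclusion.* For fixed $\Delta$, the law of large numbers makes the residuals $o(\sqrt p)$. Apply Step 2 to two discretizations at once and let $N\to\infty$. This shows that the block models are Cauchy in $L^2$, at rate $C^n\Delta^{1/3}$. Part (a) follows.

For part (b), take $\Delta\asymp N^{-c_2}$ with $c_2$ small. Each example has at most $n$ boosts, so the assumed bound on $G_{bc}$ gives $\|\Phi_b\|_4\le C^{n^2}=N^{o(1)}$. Because of the ghosts, each $E_b$ is a combination of the $\Phi$'s with coefficients at most $1/\Delta$. Hence $\|E_b\|_4\le\Delta^{-C}$.

Chebyshev's inequality now allows $\varepsilon=N^{-1/3}$ in Eq. (B2). Step 2 bounds the distance to the sampled block model by $N^{-c}\sqrt p$. Part (a) and Markov's inequality replace the block model by its limit. ∎
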